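# A Sharp Curvature Threshold for Global Convergence of Non-Convex Feedback Optimization with Output Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly how much plant curvature the feedback optimization controller of Häberle, Hauswirth, Ortmann, Bolognani and Dörfler tolerates in the worst case. Their assumptions define a number $\kappa=\ell\rho^2/\delta$, where $\rho$ is the radius of the input set, $\ell$ is the one-sided curvature of the output constraints, and $\delta$ is the feasibility margin of their linearizations. With the Euclidean metric, global convergence to first-order optimal points for small step-sizes is guaranteed if and only if $\kappa\le4$. In particular, the published theorem, which does not restrict $\kappa$, needs an additional hypothesis. If only a fraction $\beta\in(0,1]$ of each update is applied, the exact condition becomes $\beta(\kappa+4)\le 8$. Arbitrarily close to this boundary, we construct plants with three inputs and a convex feasible set whose closed loop has an attracting infeasible cycle for every cost function and all small step-sizes.

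## I. Introduction

Feedback optimization drives a plant to an optimal steady state using output measurements and input-output sensitivities. Constraints on the outputs are its main difficulty, because the controller can predict the outputs only to first order.

Häberle et al. [1] handle this by projecting each gradient step onto the constraints linearized at the current measurement. Their main result [1, Thm 3(i)] asserts convergence from every initial input once the step-size $\alpha$ is small, with no convexity requirement. The guarantee is restated in the survey [2]. However, $\alpha$ scales only the cost gradient. At an infeasible input, the projection also performs a Newton step for the constraints [3], and that step does not shrink with $\alpha$.

It is classical that Newton's method can have attracting cycles, with or without relaxation [4], [5]. It is also known that enough damping restores convergence under suitable regularity. Polyak and Tremba [6] give explicit damping rules that decrease the residual of a system of equations. Facchinei et al. [7] analyze an SQP-type method with a sufficiently small constant step under an extended Mangasarian–Fromovitz condition. Other analyses of first-order SQP start near the constraint set [8] or use a line search [9], which the setting of [1] excludes. These are sufficient conditions. To our knowledge, the boundary between global convergence and failure has not been located for the controller of [1] or for its damped version.

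In this paper, we locate that boundary for the Euclidean metric and every relaxation factor $\beta\in(0,1]$. The convergence proof allows the constraint violation to increase. It uses a Lyapunov function that adds the logarithm of the violation to a squared distance. This admits two to four times the curvature that the usual residual estimate does. A matching construction shows that no further improvement is possible.

Section II fixes notation and Section III states the results. Sections IV and V prove convergence and sharpness, respectively. Section VI gives concrete instances and Section VII lists open questions. The appendix treats state-dependent metrics.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|s\|_G^2=s^TGs$. A *metric* is a continuous map $u\mapsto G(u)$ into the symmetric positive definite matrices. Gradients are row vectors, and vector inequalities hold componentwise. The linearization of a map $c$ at $u$ is
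$$c^u(z):=c(u)+\nabla c(u)(z-u).$$
LICQ holds at a point if the gradients of the active constraints are linearly independent there. If a scalar function $f$ has an $L$-Lipschitz gradient on a convex set, the Descent Lemma gives $f(z)\le f^u(z)+\frac L2\|z-u\|^2$ on that set.

For $b>0$ we use the smoothed hinge
$$H_b(\tau):=\begin{cases}0,&\tau\le-b,\\ (\tau+b)^2/(4b),&|\tau|\le b,\\ \tau,&\tau\ge b.\end{cases}$$
It is convex and non-decreasing, and $H_b'$ is $\frac1{2b}$-Lipschitz. If $\theta=H_b'(\tau)\in[0,1]$, then
$$H_b(\tau)\ge \max\{\tau,\,b\theta^2\},\qquad H_b^\tau(\tau')=\theta\tau'+b\theta(1-\theta).\tag{1}$$

## III. Problem Formulation & Main Results

A *plant* consists of a steady-state map $y=h(u)$, an input polyhedron $\mathcal U\subset\mathbb R^p$, and $l$ output constraints $Cy\le d$. Given a cost $\Phi(u,y)$, put $f(u):=\Phi(u,h(u))$ and $c(u):=Ch(u)-d$. Throughout, $\nabla f$ and $\nabla h$ are Lipschitz on $\mathcal U$. The problem is
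$$\text{minimize } f(u)\quad\text{subject to}\quad u\in\mathcal U,\ \ c(u)\le0.\tag{2}$$
The linearized feasible set and the constraint violation are
$$P(u):=\{z\in\mathcal U\mid c^u(z)\le0\},\qquad v(u):=\max\{0,c_1(u),\dots,c_l(u)\}.$$

**Assumption 1.** Problem (2) is feasible and $\mathcal U$ is compact. For each $u\in\mathcal U$, the set $P(u)$ is non-empty and satisfies LICQ at all of its points.

These are Assumptions 1–3 of [1], written in the variable $z=u+\alpha w$. We study the controller
$$u^+=(1-\beta)u+\beta\,T_\alpha(u),\qquad T_\alpha(u):=\arg\min_{z\in P(u)}\ \alpha\nabla f(u)(z-u)+\tfrac12\|z-u\|^2_{G(u)},\tag{3}$$
with $\alpha>0$ and $\beta\in(0,1]$. For $\beta=1$, this is the controller of [1]. For $G\equiv I$, it is also the Euler discretization, with step $\alpha\beta$, of the safe gradient flow [10] with barrier parameter $1/\alpha$.

Three constants quantify the assumptions:

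- The *radius* $\rho$ is that of the smallest ball containing $\mathcal U$.
- The *margin* is $\delta:=\min_{u\in\mathcal U}\max_{z\in\mathcal U}\min_i\,(-c_i^u(z))$. It is positive by Lemma 1 below.
- The *one-sided curvature* $\ell\ge0$ is the smallest constant such that
$$c_i(z)\le c_i^u(z)+\tfrac\ell2\|z-u\|^2\qquad\text{for all }u,z\in\mathcal U\text{ and all }i.\tag{4}$$

Inequality (4) is the one behind the transient violation bound [1, Lemma 4]. The constant $\ell$ is at most the largest Lipschitz constant of the $\nabla c_i$. We call
$$\kappa:=\ell\rho^2/\delta$$
the *curvature number* of the plant. It does not depend on the cost or on the units of $u$ and $c$, as long as each is rescaled uniformly.

**Theorem 1.** Let Assumption 1 hold and let $\beta\in(0,1]$.

(i) Suppose that $G\equiv I$ and
$$\beta(\kappa+4)\le8.\tag{5}$$
Then for every cost there is $\alpha^\star>0$ such that, for all $\alpha\le\alpha^\star$, every trajectory of (3) in $\mathcal U$ converges to the set of KKT points of (2).

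(ii) For arbitrary $\kappa$ and any metric, there is $\bar v>0$ such that the same conclusion holds for the trajectories with $v(u_0)\le\bar v$.

By a linear change of variables, (i) covers any constant metric if $\rho$ and $\ell$ are measured in its norm. Our second result shows that (5) is exact.

**Theorem 2.** Let $\beta\in(0,1]$, $\beta(\kappa_0+4)>8$ and $\chi\ge1$. There is a plant with $p=3$ and $l=2$ that satisfies Assumption 1, has a convex feasible set and has $\kappa\le\kappa_0$, together with distinct points $u_+,u_-\in\mathcal U$, such that the following holds.

For every cost, every metric whose values have condition number at most $\chi$, and all sufficiently small $\alpha>0$, the pair $\{u_+,u_-\}$ is an asymptotically stable two-cycle of (3). All trajectories that start in a fixed neighborhood of the cycle in $\mathcal U$ converge to it and satisfy $v(u_k)>\delta$ for all $k$.

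Hence, for $G\equiv I$, the largest factor in $(0,1]$ that works for all plants with curvature number at most $\kappa$ is
$$\beta^\star(\kappa)=\min\Big\{1,\ \frac{8}{\kappa+4}\Big\}.$$
In particular, for the Euclidean metric, [1, Thm 3(i)] holds on this class of plants exactly when $\kappa\le4$. By Theorem 1(ii), it remains valid for all plants and metrics when the initial input is feasible.

The gap in [1] lies in the step-size condition $\alpha(L+\xi\sum_i\ell_i)<2\lambda_{\min}(G)$ of its Lemma 5. There, $\xi$ bounds the multipliers of a subproblem that itself depends on $\alpha$. At an infeasible input these multipliers grow like $1/\alpha$, so the condition may hold for no $\alpha$.

## IV. Proof of Theorem 1

Call $(o,r,\delta')$, with $\delta'>0$, a *Slater ball* if for each $u\in\mathcal U$ there is $z\in\mathcal U$ with $\|z-o\|\le r$ and $c^u_i(z)\le-\delta'$ for all $i$.

**Lemma 1.** Under Assumption 1, $\delta>0$. Moreover, there is a Slater ball with $r=0$, or one with $r<\rho$ and $\delta'=\delta$.

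*Proof.* At any point of $P(u)$, LICQ gives a direction that strictly decreases all active constraints. Hence $\max_{z\in\mathcal U}\min_i(-c_i^u(z))>0$. This quantity is continuous in $u$, so $\delta>0$.

Let $z$ be a vertex of $\mathcal U$. At least $p$ input constraints are active at $z$, so $\max_ic_i^u(z)=0$ would contradict LICQ. Since $\mathcal U$ is connected, $u\mapsto\max_ic_i^u(z)$ has constant sign. If the sign is negative for some vertex, then by compactness that vertex gives a Slater ball with $r=0$.

Otherwise the compact set $\bigcup_{u\in\mathcal U}P(u)$ contains no vertex of $\mathcal U$. Only vertices can lie on the boundary of the smallest ball containing $\mathcal U$. The union therefore lies in a concentric ball of radius $r<\rho$. ∎

In Lemmas 2–4, $(o,r,\delta)$ denotes an arbitrary Slater ball and $\ell$ any positive constant satisfying (4). Let $D$ be the diameter of $\mathcal U$, let $B>0$ bound $\|\nabla f\|$, and let $L>0$ be a Lipschitz constant of $\nabla f$. Scaling $G$ and $\alpha$ by a common factor, we may assume $I\preceq G(u)\preceq\chi I$ on $\mathcal U$ for some $\chi\ge1$.

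Fix $u\in\mathcal U$ and write $s:=T_\alpha(u)-u$, $v:=v(u)$ and $v^+:=v(u^+)$. Let $\mu\ge0$ be the multiplier of $c^u(z)\le0$ in (3), and put $m:=\sum_i\mu_i$.

**Lemma 2.** If $z$ is the point that the Slater ball provides for $u$, then
$$\|s\|^2+\alpha\nabla f(u)s\le mv,\tag{6}$$
$$m\delta\le\langle G(u)s,\,z-u-s\rangle+\alpha BD,\tag{7}$$
$$v^+\le(1-\beta)v+\tfrac12\ell\beta^2\|s\|^2.\tag{8}$$

*Proof.* Stationarity in (3) and the complementarity condition $\mu^Tc^u(u+s)=0$ give
$$\langle G(u)s+\alpha\nabla f(u)^T,\ z'-u-s\rangle\ge-\mu^Tc^u(z')\qquad\text{for all }z'\in\mathcal U.\tag{9}$$
Taking $z'=u$ yields (6), and taking $z'=z$ yields (7). Finally,
$$c_i^u(u^+)=(1-\beta)c_i(u)+\beta c_i^u(u+s)\le(1-\beta)v,$$
so (8) follows from (4). ∎

### Trajectories with small violation

Near the feasible set we use an exact penalty function, as in [1] and [7]. What has to be checked is that the violation stays small and that $m$ is small enough, uniformly in $\alpha$. Define
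$$\bar v:=\frac{\delta^2}{5\ell\beta\chi^2D^2},\qquad E:=\frac{\chi D\bar v}{\delta},\qquad V(u):=\alpha f(u)+\frac{v(u)}{\ell\beta}.$$

**Lemma 3.** Let $\alpha\le\min\{E/(2B),\,1/(2\beta L)\}$. If $v\le\bar v$, then $v^+\le\bar v$ and
$$V(u^+)-V(u)\le-\frac{v}{2\ell}-\frac\beta4\|s\|^2.\tag{10}$$

*Proof.* By (7), $m\le\frac{\chi D}{\delta}(\|s\|+E/2)$. Then (6) gives $\|s\|^2\le\frac32E\|s\|+\frac12E^2$, so $\|s\|\le2E$. It follows that
$$m\le\frac{5\chi DE}{2\delta}=\frac1{2\ell\beta},\qquad \tfrac12\ell\beta\|s\|^2\le2\ell\beta E^2=\tfrac25\bar v.$$
The second bound and (8) give $v^+\le\bar v$. The Descent Lemma, (6) and (8) give
$$V(u^+)-V(u)\le\beta(mv-\|s\|^2)+\tfrac12\alpha L\beta^2\|s\|^2-\frac v\ell+\frac\beta2\|s\|^2.$$
Inserting the bounds on $m$ and $\alpha$ proves (10). ∎

### Lyapunov function for large violation

Now let $G\equiv I$. For $v(u)>0$ define
$$W(u):=\tfrac12\|u-o\|^2+\frac{2\delta}{\ell\beta}\log v(u),\qquad \gamma:=\frac{2\delta}{\ell}-\frac{\beta r^2}{2(2-\beta)}.$$
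The first term of $W$ is the distance used in relaxation methods for linear inequalities [11]. It need not decrease here, because the sets $P(u)$ may have no common point.

**Lemma 4.** Suppose $\gamma>0$ and $\alpha BD(1+\delta/\bar v)\le\gamma/(2\beta)$. If $v>\bar v$ and $v^+>\bar v$, then $W(u^+)\le W(u)-\gamma/2$.

*Proof.* By (6) and $\|s\|\le D$, we have $m\ge\|s\|^2/v-\alpha BD/\bar v$. Inserting this into (7) and using $\|z-o\|\le r$ gives
$$\langle s,u-o\rangle\le r\|s\|-\|s\|^2-\frac{\delta\|s\|^2}{v}+\frac{\gamma}{2\beta}.$$
Now $u^+=u+\beta s$, and $r\|s\|-(1-\frac\beta2)\|s\|^2\le\frac{r^2}{2(2-\beta)}$. Therefore
$$\tfrac12\|u^+-o\|^2-\tfrac12\|u-o\|^2\le\frac{\beta r^2}{2(2-\beta)}-\frac{\beta\delta\|s\|^2}{v}+\frac\gamma2.$$
On the other hand, (8) and $\log\tau\le\tau-1$ give
$$\frac{2\delta}{\ell\beta}\log\frac{v^+}{v}\le-\frac{2\delta}\ell+\frac{\beta\delta\|s\|^2}{v}.$$
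The terms in $\|s\|^2/v$ cancel when the two estimates are added. ∎

### Convergence to first-order optimal points

Let $v(u_0)\le\bar v$, with $\alpha$ as in Lemma 3. Since $V$ is bounded below on $\mathcal U$, (10) implies $v(u_k)\to0$ and $s_k\to0$. The multipliers are bounded by $1/(2\ell\beta)$. So every accumulation point $u^\star$ is feasible, and passing to a subsequential limit in (9) gives $\mu^\star\ge0$ with
$$\alpha\nabla f(u^\star)(z'-u^\star)+\mu^{\star T}c^{u^\star}(z')\ge0\qquad\text{for all }z'\in\mathcal U.$$
Taking $z'=u^\star$ shows $\mu^{\star T}c(u^\star)=0$. Thus $u^\star$ is a KKT point with multiplier $\mu^\star/\alpha$. As $\mathcal U$ is compact, this proves (ii).

For (i), take the Slater ball from Lemma 1. If the one-sided curvature is zero, use a sufficiently small positive $\ell$. The condition $\gamma>0$ is equivalent to
$$\beta(\ell r^2/\delta+4)<8.$$
It holds trivially when $r=0$, and it follows from (5) when $r<\rho$. On $\{u\in\mathcal U\mid v(u)>\bar v\}$ the function $W$ is bounded. By Lemma 4, for small $\alpha$ every trajectory leaves this set within a number of steps that is bounded independently of $\alpha$ and $u_0$. Part (ii) then applies. ∎

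**Remark 1.** For $\alpha=0$ and $G\equiv I$, (6) and (7) give $\|s\|\le2\rho v/(v+\delta)$. Inserting this into (8) and requiring $v^+<v$, in the manner of [6], yields the condition $\beta\kappa<2$. Condition (5) reads $\beta\kappa\le8-4\beta$.

**Remark 2.** If $l=1$, the affine function $c^u$ is negative at some vertex of $\mathcal U$, so the proof of Lemma 1 gives $r=0$. Theorem 1(i) then holds without (5). Thus Theorem 2 needs two output constraints.

## V. Proof of Theorem 2

For $\rho=\delta=1$, the estimates of Lemma 4 are tight along an oscillation between $x=\pm a$, where
$$a:=\frac{\beta}{2(2-\beta)}\le\frac12.$$
Such an oscillation is produced by the constraint function $1+2|x|$, rounded off between $-a$ and $a$. That function has an infeasible stationary point at the origin. We remove it with two further inputs, arranged so that the oscillation survives and LICQ holds on every $P(u)$.

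### The plant

For $0<\varepsilon\le1/20$, set
$$b=(1-\varepsilon)a,\quad w=\frac{b\varepsilon^3}{4},\quad M=\frac7\varepsilon,\quad \zeta=\frac wM,\quad \eta=\frac1{6\chi M},\quad K=4(1+w)+\varepsilon<5.$$
We write $[x,\lambda_1,\lambda_2]$ for the point $(x,\eta\lambda_1,\eta\lambda_2)\in\mathbb R^3$. The map $S[x,\lambda_1,\lambda_2]:=[-x,\lambda_2,\lambda_1]$ is an isometry. It exchanges the two points in each of the pairs
$$e_-=[-1,1,0],\quad e_+=[1,0,1],\qquad t_\pm=[\pm\tfrac12,0,0],\qquad u_\pm=[\pm a,0,0],$$
$$z_\pm=(1-\varepsilon)e_\pm+\varepsilon e_\mp,\qquad q_\pm=(1+\zeta)t_\pm-\zeta z_\pm.$$

Let $\mathcal U:=\operatorname{conv}\{e_-,e_+,q_-,q_+\}$. This set contains $z_\pm$, hence $t_\pm$, hence $u_\pm$. Since $e_\pm,t_\pm$ are affinely independent, $\mathcal U$ is a tetrahedron. We describe it by the non-negativity of its four barycentric coordinates. Checking the vertices shows that $\rho^2\le1+\eta^2$ and that, on $\mathcal U$,
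$$\lambda_1,\lambda_2\ge-\zeta,\qquad \lambda_1^2+\lambda_2^2\le1,\qquad 1+2x+\lambda_1-3\lambda_2\ge0.\tag{11}$$
For the last inequality, note that its left side vanishes at $e_\pm$ and $t_-$ and equals $2$ at $t_+$.

With $g(x):=H_b(-x)$ and $R(\tau):=H_w(\tau-2w)$, define
$$c_1:=1+2x+2\lambda_2+Kg(x)-R\big(M\lambda_1+\varepsilon g(x)\big),\qquad c_2:=c_1\circ S.\tag{12}$$
The plant is $h=(c_1,c_2)$ with output constraints $y\le0$. Its Jacobian is Lipschitz. The subtracted term in (12) is convex, so
$$\ell\le K/(2b).\tag{13}$$

### The linearized constraints

For $u=[x,\lambda_1,\lambda_2]\in\mathcal U$, put $\theta:=H_b'(-x)$ and $\varphi:=R'(M\lambda_1+\varepsilon g(x))$. Both lie in $[0,1]$. By (1) and the chain rule,
$$c_1^u[x',\lambda_1',\lambda_2']=1+2x'+2\lambda_2'+(K-\varepsilon\varphi)\,\theta\big(b(1-\theta)-x'\big)-\varphi M\lambda_1'+w\varphi(1+\varphi).\tag{14}$$
If $\varphi<1$, then $M\lambda_1+\varepsilon g(x)<3w$. Since $M\lambda_1\ge-w$, this gives $\varepsilon b\theta^2<4w=b\varepsilon^3$. Therefore
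$$\varphi<1\ \Longrightarrow\ \theta<\varepsilon.\tag{15}$$

**Lemma 5.** For every $u\in\mathcal U$, the function $c_1^u$ is negative at $e_-$ and positive at the other three vertices. Likewise, $c_2^u$ is negative at $e_+$ and positive at the other three. At one of the points $z_\pm$, both functions are at most $-(1-14\varepsilon)$.

*Proof.* We claim the following bounds on $c_1^u$.

| | at $t_-$ | at $z_-$ | at $t_+$ | at $z_+$ | at $e_+$ |
|---|---|---|---|---|---|
| $\varphi=1$ | $\ge0$ | $\le-1$ | $\ge0$ | $\le-2$ | $>0$ |
| $\varphi<1$ | $\ge0$ | $\le-1+14\varepsilon$ | $\ge1$ | $\le5$ | $>0$ |

Each column follows from (14) and (15):

- At $t_-$, we have $1+2x'=0$ and the remaining terms are non-negative.
- At $z_-=[-1+2\varepsilon,1-\varepsilon,\varepsilon]$, the value is at most $-1+6\varepsilon+\frac{15}2\theta+2w-\varphi M(1-\varepsilon)$, and $M(1-\varepsilon)\ge133$.
- At $t_+$, the value is $(1+w)(1-\theta)(2+4b\theta)$ if $\varphi=1$. Otherwise it is at least $2-\frac52\varepsilon$.
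- At $z_+=[1-2\varepsilon,\varepsilon,1-\varepsilon]$, the value is at most $5-6\varepsilon+2w-7\varphi\le5-7\varphi$.
- At $e_+$, the value is at least $5-K$.

The table gives $c_1^u(q_\pm)=(1+\zeta)c_1^u(t_\pm)-\zeta c_1^u(z_\pm)>0$. Since $c_1^u(z_-)<0<c_1^u(e_+)$, we also have $c_1^u(e_-)<0$. The signs of $c_2^u$ follow from $c_2^u(z)=c_1^{Su}(Sz)$.

If $x\ge0$, the point $Su$ has $\theta\ge\frac12$, and so $\varphi=1$ there by (15). Hence $c_2^u(z_-)=c_1^{Su}(z_+)\le-2$, and $z_-$ has the required margin for both constraints. If $x\le0$, then $z_+$ does by symmetry. ∎

Thus $\delta\ge1-14\varepsilon$. Together with (13), this gives
$$\kappa\le\frac{K(1+\eta^2)}{2b(1-14\varepsilon)}\ \longrightarrow\ \frac2a=\frac8\beta-4\qquad\text{as }\varepsilon\to0.\tag{16}$$
We fix $\varepsilon$ so small that $\kappa\le\kappa_0$.

**Lemma 6.** The plant satisfies Assumption 1, and its feasible set is convex.

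*Proof.* By Lemma 5, $P(u)$ is non-empty, and the barycentric coordinates of $e_-$ and $e_+$ are positive on it. So the only constraints that can be active are $c_1^u$, $c_2^u$ and the barycentric coordinates $\pi_\pm$ of $q_\pm$.

These four affine functions are linearly independent. Indeed, suppose $\nu_1c_1^u+\nu_2c_2^u+\nu_3\pi_-+\nu_4\pi_+\equiv0$. On the edge $[e_-,e_+]$ we have $\pi_\pm=0$. The functions $c_1^u$ and $c_2^u$ have opposite signs at $e_-$, and both are negative at one of $z_\pm$. This forces $\nu_1=\nu_2=0$, and then $\nu_3=\nu_4=0$. Linearly independent affine functions with a common zero have linearly independent gradients, so LICQ holds on $P(u)$.

Next, since $R(\tau)\ge\tau-2w$, we have
$$c_1\le\bar c_1:=1+2w+2x+2\lambda_2+4(1+w)g(x)-M\lambda_1,$$
with equality where $\varphi=1$. Where $\varphi<1$, we have $x>0$ by (15), and so $c_1>1-2\zeta-w>0$. Hence $c_1\le0$ and $\bar c_1\le0$ are equivalent on $\mathcal U$. As $\bar c_1$ is convex, the feasible set is convex by symmetry. It contains $[0,\frac12,\frac12]$. ∎

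### The attracting cycle

Let $N_+:=\{u\in\mathcal U\mid x>b,\ \lambda_1<\zeta\}$ and $N_-:=SN_+$. These are neighborhoods of $u_+$ and $u_-$ in $\mathcal U$. Let $B>0$ bound $\|\nabla f\|$ on $\mathcal U$.

**Lemma 7.** If $8\alpha B\le\min_{u\in\mathcal U}\lambda_{\min}(G(u))$, then $T_\alpha\equiv t_\mp$ on $N_\pm$.

*Proof.* Let $u\in N_+$; the other case is symmetric. We have $\theta=\varphi=0$ at $u$, and $\theta=\varphi=1$ at $Su$. Write $z=[-\frac12-\sigma,\lambda_1',\lambda_2']$. By (14),
$$c_1^u(z)=2(\lambda_2'-\sigma),\qquad c_2^u(z)=2\lambda_1'-M\lambda_2'-2(1+2w)\sigma.$$
In particular, $t_-\in P(u)$.

Let $z\in P(u)$. By (11), $\lambda_1'\ge2\sigma+3\lambda_2'$. Combining this with the two constraints gives
$$(2-4w)\sigma\le(M-6)\lambda_2'\le(M-6)\sigma.$$
It follows in turn that $\sigma\ge0$, that $0\le\lambda_2'\le\sigma$, and that $0\le\lambda_1'\le(1+2w+M/2)\sigma$. Hence $\lambda_1'+\lambda_2'\le M\sigma$.

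Put $\hat x:=(1,0,0)$, $\omega:=\eta M=1/(6\chi)$ and $\sigma_0:=x+\frac12\ge\frac12$. Then
$$z-t_-=-\sigma(\hat x+n),\qquad t_--u=-\sigma_0(\hat x+n_0),$$
for some vectors with $\|n\|,\|n_0\|\le\omega$. The bound on $n_0$ uses (11). With $\underline\lambda:=\lambda_{\min}(G(u))$, we obtain
$$\langle G(u)(t_--u)+\alpha\nabla f(u)^T,\ z-t_-\rangle\ \ge\ \underline\lambda\,\sigma\sigma_0(1-3\chi\omega)-2\alpha B\sigma\ \ge\ \Big(\frac{\underline\lambda}4-2\alpha B\Big)\sigma\ \ge\ 0.$$
This is the optimality condition for $t_-$ in the strictly convex problem (3). ∎

By the choice of $a$, we have $(1-\beta)u_\pm+\beta t_\mp=u_\mp$. Lemma 7 therefore gives
$$u^+-u_\mp=(1-\beta)(u-u_\pm)\qquad\text{for }u\in N_\pm.$$
Small balls of equal radius around $u_+$ and $u_-$, intersected with $\mathcal U$, are mapped into each other. The cycle is asymptotically stable and attracts both of them.

On $N_+$ we have $v\ge c_1=1+2x+2\lambda_2>1$, and the same bound holds on $N_-$ by symmetry. Finally, $\delta\le1$ because $\min_{\mathcal U}c_1^{u_+}=c_1^{u_+}(e_-)=-1$. This proves Theorem 2. ∎

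**Remark 3.** Define $\hat\kappa\ge\kappa$ by replacing $\ell$ with the largest Lipschitz constant of the $\nabla c_i$. For (12), that constant is at most
$$\frac{K+\varepsilon}{2b}+\frac{(M/\eta+\varepsilon)^2}{2w}.$$
With $\varepsilon=1/20$ and $\chi=1$, this gives $\hat\kappa\le C_0/\beta$ for an absolute constant $C_0$. So, for $G\equiv I$ and large $\hat\kappa$, the critical factor lies between $8/(\hat\kappa+4)$ and $C_0/\hat\kappa$. For this two-sided measure we obtain the order but not the exact constant.

## VI. Numerical Example

*Near the threshold:* Build the plant (12) with $\beta=\chi=1$ and $\varepsilon=0.01$, and take $f(u)=\|u\|^2$ and $G\equiv I$. Problem (2) then minimizes a strongly convex function over a convex set, and (16) gives $\kappa<4.72$. For all small $\alpha$, the controller of [1] has the attracting cycle $(\pm\frac12,0,0)$, on which the violation equals $2$. Applying only 90% of each update makes the same loop globally convergent for small $\alpha$, because $0.9\cdot8.72<8$.

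*Far above the threshold:* Classical Newton cycles already cause failure. Consider Barna's polynomial $h(u)=3u^5-10u^3+23u$ on $\mathcal U=[-2,2]$, with the constraint $|y|\le\frac18$. Here $h'(u)=15(u^2-1)^2+8$. The set $P(u)$ is an interval of half-length at most $\frac1{64}$ around $N(u):=u-h(u)/h'(u)$. Since $|N|\le\frac{224}{143}$ on $\mathcal U$, this interval lies in the interior of $\mathcal U$, and Assumption 1 holds.

For $|u-1|\le\frac1{32}$,
$$0\le N(u)+1=\frac{(u-1)^2(12u^3+39u^2+46u+23)}{h'(u)}\le\frac1{64}.$$
As $N$ is odd, every sequence with $u_{k+1}\in P(u_k)$ that starts in $[\frac{31}{32},\frac{33}{32}]$ alternates between this interval and its negative. For $\beta=1$, no step-size or metric prevents this.

## VII. Conclusions

Under the assumptions of [1] and with a constant metric, the worst-case limit of global convergence is exactly $\beta(\kappa+4)\le8$. Tuning the step-size alone is enough when $\kappa\le4$ or when the initial input is nearly feasible. For $\kappa>4$ and arbitrary initial inputs, the factor $\beta=8/(\kappa+4)$ restores the guarantee, and no larger factor in $(0,1]$ does.

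We have not determined the exact threshold for two-sided Lipschitz constants, for fewer than three inputs, for box-shaped input sets, or for state-dependent metrics with a prescribed condition number.

## Appendix

Theorem 2 shows that metrics of bounded condition number cannot enlarge the region (5). Here we show that an unrestricted state-dependent metric can destroy convergence at arbitrarily small $\kappa$.

Let $\mathcal U=[-1,1]^2$ and $c(u)=u_2+\varepsilon u_1^2$ with $0<\varepsilon<\frac13$, and let the cost be constant. Each line $c^u(z)=0$ meets only the two vertical sides of $\mathcal U$, and does so transversally. So Assumption 1 holds, with $\ell=2\varepsilon$, $\rho^2=2$ and $\delta=1$. Thus $\kappa=4\varepsilon$.

Given $\beta\in(0,1]$, take $a$ as in Section V and set
$$G(u)=\begin{bmatrix}1&ku_1\\ku_1&1+k^2u_1^2\end{bmatrix},\qquad k=\frac1{2\varepsilon a^2},\qquad \bar u_2=\varepsilon(a^2+a).$$
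For $u=(\pm a,\bar u_2)$ and $z=(\mp\frac12,\bar u_2)$, we have $c^u(z)=0$ and
$$G(u)(u-z)=ka\big(a+\tfrac12\big)\nabla c(u)^T.$$
Hence $T_\alpha(u)=z$. The points $(\pm a,\bar u_2)$ form an infeasible two-cycle of (3) for every $\alpha>0$.
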